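# Computing regular equilibria of incomplete asset markets: quadratic convergence with a global work bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for two-period economies with smooth preferences and incomplete real asset markets. It needs no starting point, and it converges Q-quadratically to an equilibrium whenever at least one equilibrium is regular. We also bound its total work when utilities are additive across states and the numbers of assets and of goods per state are fixed. Work is counted in real operations and in evaluations of spot demands, their derivatives and local bounds on them. With $I$ consumers, $S$ states and an equilibrium of condition at most $\kappa$, reaching distance $\varepsilon$ from an exact equilibrium takes $O((S+I)I^2(\Gamma+\log\log(1/\varepsilon)))$ work. The factor $\Gamma$ is polynomial as soon as one of $I$, $S$ and $\kappa$ is bounded, in the last case with high probability. In the first and last cases it does not depend on $S$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing algorithm is polynomial in all three parameters.

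Keywords: incomplete markets, equilibrium computation, Newton's method, computational complexity.

JEL classification: C62; C63; D52.

## 1 Introduction

In the model of general equilibrium with incomplete markets (GEI), the span of the assets depends on spot prices. Equilibria can therefore fail to exist (Hart, 1975), although they exist generically (Duffie and Shafer, 1985). Each spot market may also clear at several prices, so an algorithm can face exponentially many combinations as the number of states grows.

Most globally convergent methods follow a homotopy path. Brown, DeMarzo and Eaves (1996), DeMarzo and Eaves (1996), Schmedders (1998), Ma (2015) and Zhan and Dang (2021) obtain convergence for generic economies by different treatments of drops in the rank of the returns. Other approaches use algebraic elimination (Kubler and Schmedders, 2010), variational approximation (Deride, 2023), or descent to stationary points of a merit function (Goktas et al., 2025). For complete markets, polynomial algorithms are known for certain utilities when the number of goods or consumers is fixed (Devanur and Kannan, 2008). We know of no earlier bound, polynomial in the number of states and a condition number, for approaching an exact GEI equilibrium.

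Esteban-Bravo (2004) proposed an interior-point Gauss–Newton method and stated global and quadratic convergence. That analysis assumes bounded iterates, together with strict complementarity and a full-rank Jacobian at *every* Karush–Kuhn–Tucker point of a least-squares problem. The quadratic rate applies in a neighbourhood of unspecified size, and the work needed to reach it is not bounded.

We strengthen this theorem with a different globalization of the Newton step. *One* regular equilibrium suffices, nothing is assumed about the iterates or other stationary points, and the limit is an equilibrium. We also bound all the work that precedes the quadratic phase (Theorem 2). For example, take additive utilities and fix the numbers of consumers, assets and goods per state. The work is then linear in the number of states and polynomial in the condition of the best-conditioned equilibrium. A standard homotopy path can be exponentially long in this setting, even when the condition is bounded (Example 4).

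Several tools are borrowed. Rounded dynamic programming goes back to Ibarra and Kim (1975), and sampling followed by randomized rounding is taken from Arora, Karger and Karpinski (1999). The local analysis is Kantorovich's. The closest general result is that of Bienstock and Muñoz (2018), who find approximately feasible points of polynomial systems on graphs of bounded tree-width. Such a point need not be near an exact solution. Our search also preserves a Schur complement of the Jacobian, which makes the point it finds a certified start for Newton's method. Two observations make this affordable: few spot markets can be nearly singular at a well-conditioned equilibrium, and all portfolios can be recovered from one average over states.

Section 2 describes the model. Section 3 gives the algorithm and the main theorem, Section 4 gives two families of hard examples, and Section 5 concludes. The appendices contain the remaining proofs.

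## 2 The GEI model

There are $I\ge2$ consumers, a date $s=0$, future states $s=1,\dots,S$, $D$ goods in each state, and $C\le S$ assets. A portfolio $\theta\in\mathbb R^C$ costs $q\cdot\theta$ and delivers $A_s\theta\in\mathbb R^D$ in state $s$. Portfolios are unrestricted. Consumer $i$ has endowments $w_{is}\in\mathbb R^D_+$ and utility
$$U_i(x)=\sum_{s=0}^S\pi_su_{is}(x_s),\qquad \pi_s>0,\quad\sum_s\pi_s=1 .$$
Differences in beliefs and discounting are absorbed in $u_{is}$. Preferences are *smooth*: $U_i$ is $C^\infty$ on the open positive orthant, with positive gradient, negative definite Hessian, and upper contour sets closed in $\mathbb R^{D(S+1)}$. Corollary 3 treats nonadditive utilities.

Write $r_0=(p_0,q)$ and $r_s=p_s$ for $s\ge1$, where $p_s$ is the spot price vector. Incomes are
$$m_{i0}=p_0\cdot w_{i0}-q\cdot\theta,\qquad m_{is}=p_s\cdot(w_{is}+A_s\theta).$$
Where spot prices and income are positive, let $f_{is}(r_s,\theta)$ be spot demand. The indirect utility $\varphi_{is}=u_{is}(f_{is})$ is concave in $\theta$. Put $e_{is}=\nabla_\theta\varphi_{is}$ and
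$$g_{i0}=\bigl(f_{i0}-w_{i0}+(p_0\cdot p_0-1)p_0,\ \theta\bigr),\qquad
g_{is}=f_{is}-w_{is}-A_s\theta+(p_s\cdot p_s-1)p_s .$$
For $z=(r_0,\dots,r_S,\theta_1,\dots,\theta_I)$, define the square system $H=(G,E)$ by
$$G_s(z)=\frac1I\sum_i g_{is}(r_s,\theta_i),\qquad E_i(z)=\sum_s\pi_se_{is}(r_s,\theta_i).\tag{1}$$
Let $J$ be its Jacobian. A zero of $H$ is *regular* if $J$ is nonsingular there.

**Theorem 1 (Characterization of equilibria).**

*(a) The zeros of $H$ are the equilibria normalized by $p_s\cdot p_s=1$.*

*(b) At a regular equilibrium, each $\partial_{\theta_i}E_i$ is negative definite.*

*(c) For almost every $(w,A)$ with $w\gg0$, a regular equilibrium exists.*

**Proof.** (a) The asset rows of $G_0=0$ give $\sum_i\theta_i=0$. Multiplying the commodity rows of $G_s=0$ by $p_s$ and using the budgets gives $p_s\cdot p_s=1$. The remaining conditions are market clearing and the first-order conditions of concave portfolio problems. The converse is immediate.

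(b) Let $V(p)$ have rows $p_s^TA_s$. If $V(p)\xi=0$ at an equilibrium, then $q\cdot\xi=0$. Transferring multiples of $\xi$ between two consumers then leaves $H$ unchanged. Regularity therefore implies $\operatorname{rank}V(p)=C$. Indirect utility has a negative second derivative in income, so full rank gives negative definiteness.

(c) For smooth preferences and almost every $(w,A)$, there is an equilibrium with $\operatorname{rank}V(p)=C$ (Duffie and Shafer, 1985; Magill and Shafer, 1991). At any such equilibrium consider three variations:

- move $w_{1s}$ orthogonally to $p_s$;
- rescale $r_s$;
- move $\theta_1$, adjusting $w_1$ to keep incomes fixed.

They leave $E$ unchanged and span all directions of $G$. Varying the $\theta_i$ spans the directions of $E$, by full rank. Thus the derivative of $H$ in $(z,w)$ is onto, and the parametric transversality theorem applies. ∎

From now on $\|\cdot\|$ is the maximum norm or its induced operator norm. We count real operations and evaluations, under the following assumption on access to the data.

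**A.1.** We can evaluate $\varphi_{is}$, $e_{is}$, $g_{is}$, their first derivatives, and a locally bounded function $\ell_{is}(r,\theta)\ge1$. The closed ball of radius $1/\ell_{is}$ about $(r,\theta)$ lies in the domain. On that ball the three maps and their first derivatives have norm at most $\ell_{is}$, and the derivatives of $e_{is}$ and $g_{is}$ are $\ell_{is}$-Lipschitz. Outside the domain, $\ell_{is}=\infty$.

Such functions $\ell_{is}$ always exist by smoothness. For $\kappa\ge\max\{32,C\}$, call an equilibrium $z^*$ *$\kappa$-tame* if

- $\|z^*\|\le\kappa$;
- $\ell_{is}\le\kappa$ within distance $1/\kappa$ of $(r_s^*,\theta_i^*)$, for all $i,s$;
- $\xi^T\partial_{\theta_i}E_i(z^*)\xi\le-\|\xi\|^2/\kappa$ for all $i,\xi$.

Call it *$\kappa$-regular*, or of condition at most $\kappa$, if also $\|J(z^*)^{-1}\|\le\kappa$. Both properties persist when $\kappa$ increases. By Theorem 1(b), every regular equilibrium is $\kappa$-regular for some $\kappa$. The algorithm is not given $\kappa$.

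## 3 An interior Newton algorithm

The algorithm searches at increasing levels $M$ for a point that passes an explicit test. It then takes full Newton steps. The test keeps all later spot prices and incomes positive, so no barrier or line search is needed.

### 3.1 Implementation issues

#### 3.1.1 Choosing the parameters

The level $M$ runs through the powers of two that are at least $\max\{32,C\}$. Set
$$\alpha=M^{-16},\qquad h=M^{-36},\qquad R=2M^3,\qquad B=M^{38(D+C)}.$$
Let $\mathcal P_s$ consist of the vectors $r_s$ with entries in $h\mathbb Z\cap[-M,M]$. Let $\mathcal A=(h\mathbb Z\cap[-2M,2M])^C$. Each grid has at most $B$ points.

A pair $(r,\theta)$ is *admissible* for $(i,s)$ if $\ell_{is}(r,\theta)\le M$. Define the tangent envelope
$$\psi_{is}(r,a)=\min\bigl\{\varphi_{is}(r,a')+e_{is}(r,a')\cdot(a-a'):\ a'\in\mathcal A,\ (r,a')\text{ admissible}\bigr\},$$
with value zero if there is no such $a'$. It is concave and $M$-Lipschitz in $a\in\mathbb R^C$. On $\mathcal A$ its absolute value is at most $M+4M^2\le R$.

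#### 3.1.2 Choosing the initial point

Suppose each state has a nonempty list $L_s$ of at most $B$ prices, and each price has a vector $Y_s(r_s)\in[-R,R]^n$. A *selection* $r\in\prod_sL_s$ has mean $Y(r)=\sum_s\pi_sY_s(r_s)$. A family of selections *covers* $\hat r$ if it contains an $r$ with $\|Y(r)-Y(\hat r)\|\le h$. We use three routines to produce such families.

*Enumeration.* Return all selections.

*Merging.* Start with one group for each state, storing its list. At stage $j=1,2,\dots$, pair off the groups, leaving one over if necessary. For each pair, combine every stored selection of one group with every stored selection of the other. Compute the means, conditional on the combined group. Keep one selection for each occupied cell of a cubic grid of side $h/(2j(j+1))$. When one group remains, thin its selections once more with side $h/2$ and return them.

*Sampling.* Draw $K=\lceil32R^2h^{-2}\ln(8n)\rceil$ states independently from $\pi$. Let $Z$ contain these states and all states with $\pi_s>1/K$. For every choice of prices on $Z$, let $T$ be the average of $Y_s$ over the $K$ draws. Use the procedure in Lemma 7 to seek lotteries on the other lists for which the expected mean is within $h/2$ of $T$. Draw independently from these lotteries and return the resulting selection.

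#### 3.1.3 Computing the search direction

Let $P_s=\partial_{r_s}G_s$. Given the portfolios, call $r_s$ *critical* if $P_s$ is singular or $\|P_s^{-1}\|>2M$. Let $X$ be the set of states with critical prices. Eliminating the other price blocks from $J$ leaves a matrix $W$. Applied to $((v_s)_{s\in X},(\xi_i)_i)$, its rows are
$$P_sv_s+\frac1I\sum_j\partial_\theta g_{js}\,\xi_j\qquad(s\in X),\tag{2}$$
$$\sum_{s\in X}\pi_s\partial_re_{is}\,v_s+\sum_s\pi_s\partial_\theta e_{is}\,\xi_i-\frac1I\sum_j\sum_s\pi_sQ_{ijs}\,\xi_j\qquad(i\le I).\tag{3}$$
Here $Q_{ijs}=\partial_re_{is}P_s^{-1}\partial_\theta g_{js}$ for $s\notin X$, and $Q_{ijs}=0$ for $s\in X$. For fixed $D,C$ and $|X|\le IC$, forming and inverting $W$ and computing a Newton step costs $O(\omega)$, where
$$\omega=(S+I)I^2 .$$

### 3.2 The algorithm

There is one version for each routine. A round at level $M$ consists of Steps 1–3.

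**Step 1.** Build a list $\Theta$ of portfolio profiles. In the merging version, take $\Theta=\mathcal A^I$. Otherwise apply the routine to $L_s=\mathcal P_s$ and $Y_s(r_s)=(\psi_{is}(r_s,a))_{i\le I,\,a\in\mathcal A}$. For each returned selection, add one profile in which every $\theta_i$ maximizes $\sum_s\pi_s\psi_{is}(r_s,\cdot)$ over $\mathcal A$.

**Step 2.** For each $\theta\in\Theta$, let $L_s(\theta)$ consist of the $r_s\in\mathcal P_s$ for which all pairs $(r_s,\theta_i)$ are admissible and $\|G_s\|\le M\alpha$.

**Step 2.1.** Run through all sets $X$ of at most $IC$ states, each with $\pi_s\ge1/(2M^2)$, and all choices of one critical price in $L_s(\theta)$ for each $s\in X$. Use these singleton lists on $X$, and the noncritical part of $L_s(\theta)$ elsewhere. Skip choices that leave a list empty.

**Step 2.2.** Apply the routine to these lists with $Y_s=(e_{is},\partial_\theta e_{is},Q_{ijs})_{i,j}$. This vector has $n\le3I^2C^2$ entries.

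**Step 3.** For each returned selection $r$, accept $z=(r,\theta)$ if
$$\|H(z)\|\le2M\alpha,\qquad\|W(z)^{-1}\|\le4M.\tag{4}$$

**Step 4.** From the first accepted point $z_0$, iterate $z_{k+1}=z_k-J(z_k)^{-1}H(z_k)$.

A version doubles its level if it accepts nothing. Given $\delta\in(0,1/2]$, the sampling version runs each round $\lceil4\ln(1/\delta)\rceil$ times before doubling. The three versions are interleaved, one operation each in turn, until one accepts.

**Theorem 2 (Global work bound and quadratic convergence).** *Consider an economy as in Section 2 that satisfies A.1.*

*(a) The algorithm accepts a point if and only if a regular equilibrium exists. After acceptance at level $M$, all iterates have positive spot prices and incomes. They converge to a regular equilibrium $\bar z$, with*
$$\|z_k-\bar z\|\le2^{-2^k},\qquad\|z_{k+1}-\bar z\|\le M^7\|z_k-\bar z\|^2 .$$

*(b) Suppose some equilibrium is $\kappa$-regular. For $0<\varepsilon<1/4$, the total work to reach $\|z_k-\bar z\|\le\varepsilon$ is*
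$$O\bigl(\omega\,(\Gamma+\log\log(1/\varepsilon))\bigr),\qquad \Gamma=\min\bigl\{(I\kappa)^{cI^2},\ \kappa^{c(S+1)}\bigr\}.$$
*With probability at least $1-\delta$, the same bound also holds with $\Gamma=I^{c\kappa^{80}}\log(1/\delta)$. The constant $c$ and the implied constant depend only on $D$ and $C$.*

The limit $\bar z$ need not be the equilibrium named in (b). By Theorem 1(c), convergence holds for almost every choice of endowments and assets.

**Corollary 3.** *Under A.1, the following variants hold.*

*(a) Suppose only that a $\kappa$-tame equilibrium exists. A point with $\|H(z)\|\le\varepsilon$ can be found within the bounds of Theorem 2(b), with $\kappa+1/\varepsilon$ in place of $\kappa$.*

*(b) For smooth nonadditive utilities, treat all prices as one block, both in A.1 and in the definition of $\kappa$. Theorem 2(a) remains valid. Given a $\kappa$-regular equilibrium, the work is $O(I^3(\kappa^c+\log\log(1/\varepsilon)))$, with constants depending only on $D(S+1)+C$.*

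## 4 Examples

Both examples are analytical. They use a symmetric CES spot economy of the kind studied by Toda and Walsh (2017). Its two consumers have utilities
$$-\tfrac12\log(a^3x_1^{-2}+x_2^{-2}),\qquad-\tfrac12\log(x_1^{-2}+a^3x_2^{-2}),$$
and endowments $(1,0)$ and $(0,\tau)$. At prices $(y^3,1)$, the first buys $y^3/(ay^2+1)$ of good 2 and the second buys $\tau/(y(a+y^2))$ of good 1. Markets clear exactly when
$$\tau=\tau_a(y):=\frac{y(a+y^2)}{ay^2+1}.\tag{5}$$

Let $a\in[7/2,4]$. The derivative $\tau_a'$ has the sign of $ay^4+(3-a^2)y^2+a$, and $\tau_a(1/y)=1/\tau_a(y)$. Thus $\tau_a$ has three monotone branches, with a local maximum $\mu_a>1$ at some $y<1$ and a local minimum $1/\mu_a$. Since $\partial_a\tau_a$ has the sign of $1-y^4$, the value $\mu_a$ increases strictly with $a$, and $\mu_a\le\mu_4\le5/4$. The roots of $\tau_a=1$ are $1$ and a reciprocal pair outside $(1/2,2)$. For $a=7/2$ they are $1/2,1,2$.

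**Example 4. A well-conditioned economy with an exponentially long homotopy path.**

Let $I=D=2$ and $C=1$. In states $0$ and $1$, both consumers have utility $\log x_1+\log x_2$ and endowment $(1,1)$, and $\pi_0=\pi_1=1/3$. The asset delivers $(1,1)$ in state 1 only. The other $S-1$ states are CES economies with $\tau=2$ and distinct parameters $a_s\in[7/2,4]$.

The equilibrium is unique. Its Jacobian is block diagonal, with one fixed nonsingular block for $(r_0,r_1,\theta)$ and one block for each CES state. The root of $\tau_a=2$ is simple and varies continuously over the compact range of $a$. Hence the $\ell_{is}$ and $\kappa$ can be bounded independently of $S$ near the equilibrium. Theorem 2 gives work $O(S\log\log(1/\varepsilon))$.

Now consider the homotopy $Z_1(p)+tZ_2(p)=0$, of the type used by Brown, DeMarzo and Eaves (1996). Here $Z_1$ is consumer 1's excess demand under a single present-value budget, and $Z_2$ is consumer 2's GEI excess demand. In a CES state, $Z_2$ has value zero, so $Z_1$ does too. Every solution with $t>0$ therefore satisfies $\tau_{a_s}(y_s)=2t$ in all these states.

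These equations define a single curve with $3^{S-1}$ pieces monotone in $t$. To see this, add the states in increasing order of $a_s$. All earlier turning values of $2t$ lie in $(1/\mu_{a_s},\mu_{a_s})$. Each branch of the new state thus carries a copy of all the earlier turns, and its two folds join the three copies.

Any path of solutions from $t=1/4$ to $t=1$ must consequently reverse direction in $t$ at least $3^{S-1}-1$ times. It also visits all $3^{S-1}$ solutions $y$ at $t=1/2$, which are pairwise at least $1/2$ apart. The states are uncoupled to make the count explicit. The conclusion concerns this homotopy applied to the whole economy.

**Example 5. Economies that encode integer equations.**

Consider a system with nonnegative integer data,
$$\sum_{s=1}^nc_{is}b_s=t_i\quad(i=3,\dots,I-1),\qquad b\in\{0,1,2\}^n,\tag{6}$$
and let $N=I+n+\sum_{i\ge3}(t_i+\sum_sc_{is})$. Number the consumers $0,\dots,I-1$. Put $c_{is}=t_i=0$ for $i=1,2$. Let $c_{0s}$ and $t_0$ be the averages over $i=1,\dots,I-1$. Set
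$$o_i=2N-t_i-\tfrac27\sum_sc_{is}\ge N,\qquad F(x)=\sqrt{x_1x_2},\qquad\Delta=\frac1{100N^2I^2}.$$
Let $\eta=N^{-c_0}$ for a sufficiently large absolute integer $c_0$.

There are two goods, three assets, and future states $o,1,\dots,n,+,-$. Total utility is the sum of the terms below; formally, $\pi$ is uniform and $u_{is}$ is $S+1$ times the term. Deliveries not listed are zero.

- *Date 0.* Everyone has term $\log F$ and endowment $(1,1)$.
- *State $o$.* Consumer $i$ has term $(o_i/\eta)\log F$ and endowment $(1,1)$. Asset 1 delivers $\eta(1,1)$.
- *States $1,\dots,n$.* Consumers 1 and 2 form the CES economy with $a=7/2$ and $\tau=1$. The others have term $(1+c_{is}/\eta)\log F$ and endowment $\eta(1,1)$. Asset 1 delivers $\frac{18}7\eta^2(1,0)$.
- *States $\pm$.* Assets 2 and 3 deliver one unit of goods 1 and 2, respectively. Consumers $i\ne0$ have term $\frac13\log x_1+\frac23\log x_2$. Consumer 0 has $\log F$ in state $+$ and $\chi(F)$ in state $-$. Endowments are $(1,1)$, except that in state $+$ consumers 0 and 1 have $(\frac12,\frac12)$ and $(\frac32,\frac32)$.

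Here $F\chi'(F)=\zeta(F)$, where $\zeta=1$ for $F\le\bar F$ and $\zeta=1-\frac12e^{-\Delta/(F-\bar F)}$ for $F>\bar F$. Appendix B fixes the rational threshold $\bar F$. The last two states adapt Hart's (1975) nonexistence example.

**Proposition 6.** *This economy has an equilibrium if and only if (6) is solvable. In that case it has an $N^{O(1)}$-regular equilibrium. A solution of (6) can be read from the normalized spot prices of any equilibrium, known to within $1/10$.*

*Consequently, for $D=2$ and $C=3$, deciding existence is NP-hard, even when $I=4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing algorithm computes such approximate prices, for all economies of this family with a $\kappa$-regular equilibrium, in time polynomial in the input length and $\kappa$. For $I=4$, none does so in time polynomial in the input length and $\log\kappa$.*

## 5 Summary and conclusions

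One regular equilibrium is enough for global convergence at a quadratic rate. For additive utilities and fixed $D$ and $C$, the work is polynomial when any one of $I$, $S$ and $\kappa$ is bounded, with high probability in the last case. Proposition 6 gives a complexity obstruction to removing that restriction or to replacing $\kappa$ by $\log\kappa$.

These are theoretical guarantees. The exponents are large, and we make no claim about practical speed. We have not bounded $\kappa$ in terms of the data. Whether small random perturbations of an economy make $\kappa$ polynomial in $S$ is left open.

## 6 Appendix A. Convergence properties of the algorithm

Implied constants in this appendix depend only on $D$ and $C$. We begin with the covering routines.

**Lemma 7.** *Enumeration and merging cover every selection. Sampling covers any fixed selection with probability at least $1/2$. Their sizes and costs are bounded as follows.*

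| Routine | Selections returned | Work |
|---|---|---|
| Enumeration | $B^{S+1}$ | $O((S+1)nB^{S+1})$ |
| Merging | $M^{O(n)}$ | $(S+1)B^2(nM)^{O(n)}$ |
| Sampling | $B^{2K}$ | $O((S+1)nKB^{2K+1})$ |

**Proof.** The claims for enumeration are clear.

In merging, the conditional mean of a combined group is a convex combination of those of its parts. By induction, after stage $j$ every selection on a group has a stored representative whose conditional mean differs by at most $\sum_{l\le j}h/(2l(l+1))\le h/2$. The final thinning adds at most $h/2$ and leaves $M^{O(n)}$ selections.

Stage $j$ has at most $(S+1)2^{1-j}$ merges. Each involves lists of size at most $\max\{B,(4Rj(j+1)/h+2)^n\}$. Store a selection by its mean and two pointers to its parts. Since $\sum_j2^{-j}j^{O(n)}=(2n)^{O(n)}$, the work bound follows.

In sampling, $|Z|\le2K$. Fix $\hat r$ and consider the choice that agrees with $\hat r$ on $Z$. Hoeffding's (1963) inequality gives $\|T-Y(\hat r)\|\le h/4$, except with probability at most
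$$2n\exp\bigl(-Kh^2/(32R^2)\bigr)\le1/4.\tag{7}$$

Assume this event. Consider the zero-sum game in which a minimizer completes the selection outside $Z$ and a maximizer chooses one of the $2n$ signed coordinates of $Y(r)-T$. Payoffs lie in $[-2R,2R]$, and $\hat r$ shows that the value is at most $h/4$. Let the maximizer use multiplicative weights and the minimizer best respond. After $O(R^2h^{-2}\log(2n))=O(K)$ rounds, the average response guarantees the value plus $h/4$ (Arora, Hazan and Kale, 2012). A best response is found state by state in $O((S+1)Bn)$ operations. The marginals of the average response are the required lotteries.

Finally, $\sum_{s\notin Z}\pi_s^2\le1/K$. By Hoeffding's inequality, independent rounding changes the mean by more than $h/4$ with probability at most the bound in (7). The three errors sum to at most $h/4+h/2+h/4=h$. ∎

In the next two lemmas, $z^*$ is an $M$-tame equilibrium and $\hat r_s\in\mathcal P_s$ is within $h$ of $r_s^*$.

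**Lemma 8.** *Step 1 produces a profile with $\|\theta-\theta^*\|\le\alpha$. In the sampling version this holds with probability at least $1/2$.*

**Proof.** The claim is clear if $\Theta=\mathcal A^I$. Otherwise put
$$\Phi_i(a)=\sum_s\pi_s\varphi_{is}(r_s^*,a),\qquad\Psi_i(a)=\sum_s\pi_s\psi_{is}(\hat r_s,a).$$
Let $\|a-\theta_i^*\|\le\alpha$, and choose $a'\in\mathcal A$ within $h$ of $a$. Tameness makes $(\hat r_s,a')$ admissible. Concavity and the derivative bounds give
$$\varphi_{is}(\hat r_s,a)\le\psi_{is}(\hat r_s,a)\le\varphi_{is}(\hat r_s,a)+2Mh .$$
Hence $|\Psi_i-\Phi_i|\le3Mh$ on this ball.

On the same ball,
$$\xi^T\nabla^2\Phi_i\,\xi\le-(1/M-CM\alpha)\|\xi\|^2\le-\|\xi\|^2/(2M).$$
Since $\nabla\Phi_i(\theta_i^*)=0$, every boundary point $a$ of the ball satisfies
$$\Psi_i(a)\le\Psi_i(\theta_i^*)-\frac{\alpha^2}{4M}+6Mh\le\Psi_i(\theta_i^*)-250Mh .$$
Concavity of $\Psi_i$ on $\mathbb R^C$ extends this bound to all points outside the ball. In contrast, the grid point nearest $\theta_i^*$ has value at least $\Psi_i(\theta_i^*)-Mh$.

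Any function within $h$ of $\Psi_i$ on $\mathcal A$ therefore has all its maximizers in the ball. A selection covering $\hat r$ supplies such functions for all $i$ at once. Apply Lemma 7. ∎

We next show that the search preserves invertibility as well as a small residual.

**Lemma 9.** *If $z^*$ is $M$-regular, the round at level $M$ accepts a point. For one run of the sampling version this holds with probability at least $1/4$.*

**Proof.** The rows of (1) are averages. Hence $H$ and $J$ are $M$-Lipschitz within distance $1/M$ of any point whose pairs are all admissible. Take $\theta$ from Lemma 8 and put $\hat z=(\hat r,\theta)$. Then
$$\|H(\hat z)\|\le M\alpha,\qquad\|J(\hat z)^{-1}\|\le2M,\tag{8}$$
and $\hat r_s\in L_s(\theta)$ for every $s$.

Let $X$ be the set of critical states of $\hat z$. For each $s\in X$, choose $v_s$ with $\|v_s\|=1$ and $\|P_sv_s\|<1/(2M)$, and extend it by zeros to a full vector. The $G$ rows of $J(\hat z)v_s$ have norm less than $1/(2M)$, and its $E$ rows have norm at most $\pi_sM$. By (8), $\pi_s\ge1/(2M^2)$.

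If $|X|>IC$, some nonzero combination $v$ of these vectors is annihilated by the $IC$ rows belonging to $E$. Then $\|J(\hat z)v\|<\|v\|/(2M)$, contradicting (8). Thus $|X|\le IC$, and Step 2.1 tries $X$ with the prices $\hat r_s$, $s\in X$.

For this choice, Step 2.2 returns a selection $r$ covering $\hat r$. In the sampling version it does so with conditional probability at least $1/2$. Put $z=(r,\theta)$. The lists ensure $\|G(z)\|\le M\alpha$, and covering gives $\|E(z)\|\le M\alpha+h$.

The rows (2) and the first sum in (3) are identical at $z$ and $\hat z$. The other coefficients in (3) are determined by the mean of $Y_s$, so
$$\|W(z)-W(\hat z)\|\le2Ch\le2Mh .$$
The matrix $W(\hat z)^{-1}$ is a submatrix of $J(\hat z)^{-1}$ and has norm at most $2M$. Since $4M^2h\le1/2$, we obtain $\|W(z)^{-1}\|\le4M$. Thus (4) holds. ∎

The following lemma does not assume that an equilibrium exists.

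**Lemma 10.** *From any accepted point, the Newton iterates have the properties in Theorem 2(a). Each step costs $O(\omega)$.*

**Proof.** Consider $J(z_0)v=b$ with $\|b\|\le1$. Eliminating the noncritical blocks gives a right-hand side of norm at most $1+2M^2\le3M^2$. By (4), the retained unknowns have norm at most $12M^3$. The eliminated ones have norm at most $2M(1+12M^4)\le M^6$. Hence $\|J(z_0)^{-1}\|\le M^6$.

The closed ball of radius $M^{-7}/2$ about $z_0$ lies in the domain, by admissibility. On it, $J$ is $M$-Lipschitz, $\|J^{-1}\|\le2M^6$, and the eliminated blocks $P_s$ remain invertible. The same elimination can therefore be used at every step in the ball.

Let $t_k=2M^{13}\|H(z_k)\|$, so that $t_0\le4M^{-2}\le1/4$. While the iterates stay in the ball, the inverse bound and Taylor's formula give
$$\|z_{k+1}-z_k\|\le M^{-7}t_k,\qquad t_{k+1}\le t_k^2 .$$
The steps sum to at most $2M^{-7}t_0\le M^{-7}/2$, so by induction the iterates never leave the ball. They converge to a regular zero $\bar z$, and $\|z_k-\bar z\|\le2M^{-7}t_k\le2^{-2^k}$. Finally,
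$$z_{k+1}-\bar z=J(z_k)^{-1}\bigl[H(\bar z)-H(z_k)-J(z_k)(\bar z-z_k)\bigr]$$
has norm at most $M^7\|z_k-\bar z\|^2$. ∎

**Proof of Theorem 2.** Part (a) follows from Lemma 10 and from Lemma 9 applied to either deterministic version.

For (b), consider the first level $M\ge\kappa$, so that $M<2\kappa$. Each deterministic version accepts by this level. The sampling version does so except with probability $(3/4)^{4\ln(1/\delta)}\le\delta$.

Tabulating the envelopes costs $O((S+1)IB^3)$. For each profile, tabulating the vectors of Step 2.2 costs $O(\omega B)$. Each test costs $O(\omega)$. Lemma 7 bounds the rest of a round as follows.

- *Merging.* There are at most $B^I$ profiles and $(2M^2B+1)^{IC}$ choices in Step 2.1. Since $n=O(I^2)$, the round costs $\omega(IM)^{O(I^2)}$.
- *Enumeration.* There are at most $B^{S+1}$ profiles and $(B+1)^{S+1}$ choices. The round costs $\omega M^{O(S+1)}$.
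- *Sampling.* Both steps have $n\le\max\{IB,3I^2C^2\}$. Hence $K=O(M^{78}\log(IM))$ and $B^{2K}\le I^{O(M^{80})}$. At most $2M^2$ states are eligible in Step 2.1, giving at most $(B+1)^{2M^2}$ choices. One run costs $\omega I^{O(M^{80})}$.

The $O(\log\kappa)$ earlier levels are absorbed by enlarging $c$, and interleaving costs a factor of three. By Lemma 10, $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps then suffice. ∎

**Proof of Corollary 3.** (a) Omit Step 2.1, use the whole lists $L_s(\theta)$ with $Y_s=(e_{is})_i$, and accept when $\|H\|\le\varepsilon$. Lemma 8 and the residual estimate in Lemma 9 use only tameness. They give $\|H\|\le2M\alpha\le\varepsilon$ once $M\ge\kappa+1/\varepsilon$.

(b) Let $\varphi_i(r,\theta)$ be maximal utility subject to all spot budgets, and stack the excess demands into one vector $g_i$. The function $\varphi_i$ is smooth and concave in $\theta$. Indirect utility has a negative definite Hessian in the vector of incomes, so the proof of Theorem 1(a,b) is unchanged. The proof of Theorem 2 uses only these facts, A.1 and the form (1). Apply it to a single block of dimension $D(S+1)+C$. ∎

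## 7 Appendix B. Proof of Proposition 6

Here $O(\cdot)$ hides polynomials in $N$ that are independent of $\eta$. We take $c_0$ large enough for the finitely many estimates below. Write $\theta_i$ for the holding of asset 1.

In equilibrium, $p_0$ is proportional to $(1,1)$. Measure date-0 incomes $\nu_i$ and asset prices in units of the bundle $(1,1)$. Then $\sum_i\nu_i=I$.

*The states $\pm$.* Suppose $p_+=p_-$. Asset incomes would agree in the two states, so total incomes would differ only by a transfer between consumers 0 and 1. These consumers spend different shares on good 1, while aggregate endowments agree. Both markets could not clear.

Hence $p_+\ne p_-$, and assets 2 and 3 span these states. Define $\sigma_\pm$ by $(q_2,q_3)=\sigma_+p_++\sigma_-p_-$. The first-order conditions give $\sigma_\pm m_{i\pm}=\nu_i$, with an additional factor $\zeta(F)$ on the right for consumer 0 in state $-$.

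If consumer 0 spends $x$ in present value in one of these states, clearing gives the present-value prices and that consumer's index $F$:
$$\sigma p=\Pi(x)=\frac1I\Bigl(\frac x2+\frac{I-\nu_0}3,\ \frac x2+\frac{2(I-\nu_0)}3\Bigr),\qquad
\mathcal F(x,\nu_0)=\frac{x}{2\sqrt{\Pi_1\Pi_2}}.\tag{9}$$
Both $\mathcal F$ and $\Pi_1/\Pi_2$ increase strictly in $x$. In state $+$ we have $x=\nu_0$. In state $-$,
$$x-\nu_0\,\zeta(\mathcal F(x,\nu_0))=0.\tag{10}$$
The left side has derivative at least one in $x$, so (10) has a unique root. It lies in $[\nu_0/2,\nu_0]$.

The function $\hat F(\nu)=\mathcal F(\nu,\nu)$ is increasing, with derivative bounded below on $[1/2,2]$ by a positive absolute constant. Choose a rational $\bar F$ with $O(\log N)$ digits such that
$$\hat F(1-2\Delta)\le\bar F\le\hat F(1-\Delta).$$
If $\nu_0\le1-2\Delta$, the root of (10) is $\nu_0$, which gives $p_+=p_-$. Every equilibrium therefore satisfies
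$$\nu_0>1-2\Delta.\tag{11}$$

*A bound on portfolios.* Let $\gamma_i$ be the marginal utility of the deliveries of asset 1. Its first-order condition and $\sum_i\nu_i=I$ give
$$\nu_i=q_1/\gamma_i,\qquad q_1=I\Big/\sum_i\gamma_i^{-1}.\tag{12}$$
Clearing in state $o$ gives $1+\eta\theta_i\le I$. Thus $\gamma_i\ge o_i/I\ge1$ and $q_1\ge1$.

The cost of a consumer's holdings of assets 2 and 3 is the present value of spending in states $\pm$, minus that of the endowments there. Each of these values lies in $[0,2I]$. The date-0 budget now gives $|\theta_i|\le3I$.

*The CES states.* Fix any holdings with $|\theta_i|\le3I$. Consumer 2's demand for good 1 excludes small $y_s$, and consumer 1's demand for good 2 excludes large $y_s$. Clearing prices thus lie in a fixed compact interval. On it, the clearing equation is an $O(\eta)$ perturbation, in the $C^1$ norm, of an equation with the three simple roots $1/2,1,2$. So it has exactly three roots,
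$$y_s=2^{b_s-1}+O(\eta),\qquad b_s\in\{0,1,2\},$$
each smooth in $\theta$ with derivative $O(\eta)$.

Put $\beta_s=\frac{18}7y_s^3/(1+y_s^3)=\frac27+b_s+O(\eta)$. For $i\ne1,2$,
$$\gamma_i=\frac{o_i}{1+\eta\theta_i}+\sum_{s=1}^n\frac{(c_{is}+\eta)\beta_s}{1+\eta\theta_i\beta_s}.\tag{13}$$
For $i=1,2$, the sum is replaced by a term that is $O(\eta^2)$ together with its derivatives. In all cases,
$$\gamma_i=\gamma_i^0+O(\eta),\qquad\gamma_i^0=2N+\sum_sc_{is}b_s-t_i\in[N,4N].$$

*Every equilibrium solves (6).* By construction, $\gamma_0^0$ is the arithmetic mean of all the $\gamma_i^0$. By (12), $\nu_0$ is, up to $O(\eta)$, their harmonic mean divided by their arithmetic mean. The reciprocal of that ratio is
$$1+\frac1{I^2}\sum_{i<j}\frac{(\gamma_i^0-\gamma_j^0)^2}{\gamma_i^0\gamma_j^0}.$$
If $b$ violates (6), some $\gamma_i^0$ differs from $\gamma_1^0=2N$ by at least one. The displayed quantity is then at least $1+1/(16N^2I^2)$. This gives $\nu_0\le1-3\Delta+O(\eta)$, contradicting (11). Hence $b$ solves (6). The three possible normalized prices in each CES state are more than $1/2$ apart, so accuracy $1/10$ determines $b$.

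*Every solution gives an equilibrium.* Fix a solution $b$. Given $\theta$ with $\sum_i\theta_i=0$ and $\|\theta\|\le3I$, choose the CES prices indexed by $b$. Define $\nu$ and $q_1$ by (12), and prices and spending in states $\pm$ by (9) and (10). Solve the date-0 budgets for new holdings of asset 1.

These holdings sum to zero and obey the same bound $3I$. The resulting map is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point, $\nu_i=1+O(\eta)$. Thus $\hat F(\nu_0)-\bar F$ is at least an absolute positive multiple of $\Delta$. The left side of (10) at $x=\nu_0$ is then at least a positive absolute constant, and its derivative is $O(1)$. Hence $(\nu_0-x)^{-1}=O(1)$.

By (9), the matrix $(p_+,p_-)$ has an inverse of norm $O(1)$. The required spending can therefore be financed by $O(1)$ holdings of assets 2 and 3. These holdings sum to zero because aggregate spending equals aggregate endowment value in each state. All equilibrium conditions hold.

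*The condition of this equilibrium.* Spot prices and incomes lie between $\eta/O(1)$ and $O(1)$, and the smallest singular value of $V(p)$ is at least $\eta/O(1)$. The explicit demands then admit bounds $\ell_{is}$ for which the equilibrium is $(N/\eta)^{c'}$-tame, with $c'$ absolute.

It remains to bound $J^{-1}$. Consider a variation $dz$ with $\|J\,dz\|\le1$. Let $T=\max_i|d\theta_i|$, and call a quantity *controlled* if it is $O(1+\eta T)$.

1. The asset-clearing rows bound the variation of aggregate holdings, and hence $\sum_id\nu_i$, by $O(1)$. Spot preferences are identical and Cobb–Douglas at date 0 and in state $o$. Their market rows therefore give $dp_0,dp_o=O(1)$.
2. The roots in the CES states are simple, so their price variations are controlled. By (13) and the remark after it, so are the $d\gamma_i$.
3. The rows for asset 1 show that each $d\nu_i/\nu_i-dq_1/q_1$ is controlled. Together with item 1, this controls $dq_1$ and every $d\nu_i$.
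4. The rows for assets 2 and 3 are $\sum_\pm(\lambda_{i\pm}-\sigma_\pm/\nu_i)p_\pm$, where $\lambda$ is the marginal utility of income. Both brackets vanish at equilibrium, so their variations are $O(1)$. Together with the market rows, this shows that the linearizations of (9), (10), the spending conditions and the price normalizations hold up to $O(1)$.
5. The derivative of (10) in $x$ is at least one. Hence $dx$, $dp_\pm$, $d\sigma_\pm$ and $dm_{i\pm}$ are controlled. So are the variations of the prices and holdings of assets 2 and 3.

The date-0 budgets now give $T=O(1+\eta T)$. For our choice of $\eta$, this implies $T=O(1)$ and $\|dz\|=O(1)$. The equilibrium is therefore $N^{O(1)}$-regular.

*Complexity.* Exact Cover is NP-complete (Karp, 1972). It is the case of (6) with $c_{is}\in\{0,1\}$ and $t_i=1$, and there $N$ is polynomial in the input length. Alternatively, combine its equations into one by using them as digits in base $2n+1$. No carries occur, $I=4$, and $\log N$ is polynomial in the input length.

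In both cases the economy can be written down in polynomial time. An algorithm of either kind excluded in the proposition could be run for its promised time, after which we read off $b$ and check (6). This would decide Exact Cover in randomized polynomial time. ∎
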